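# The Critical Strength of Implicit Regularization Enhancement on SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Regularization Enhancement (IRE) multiplies the flat component of an optimizer's update by $1+\kappa$. For sharpness-aware minimization (SAM) with learning rate $\eta$ and radius $\rho$, Wang et al. (2024) showed that $\kappa\le1/\rho$ is admissible. This raises the effective learning rate of sharpness reduction from $\eta\rho^2$ to $\eta\rho$. We show that the same algorithm, under the same assumptions, reaches the order $\sqrt{\eta\rho}$. For standard SAM we find the exact threshold, $1+\kappa=(\chi\eta\rho^3)^{-1/2}$, where $\chi$ is an explicit curvature quantity of the manifold of minimizers. Below the threshold, the iterates stay as close to the manifold as those of plain SAM. Above it, they are quickly pushed away. We also obtain the order $\sqrt{\eta\rho}$ for average SAM, determine the dynamics above the threshold for a single sample, and prove tracking of the sharpness gradient flow together with a matching speed limit.

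## 1 Introduction

Near a manifold of minimizers, SAM (Foret et al., 2021) drifts towards points where the Hessian has smaller trace (Wen et al., 2023). One step advances this drift by only $\eta\rho^2$. Wang et al. (2024) introduced IRE to speed it up by enlarging the step in the flat eigenspace of the Hessian. Their Theorems 5.5 and 5.6 state that, for $\kappa\le1/\rho$, the iterates remain near the manifold and the drift is multiplied by $1+\kappa$.

The restriction $\kappa\le1/\rho$ keeps the added flat step within the order $\eta\rho$ of SAM's own step, so that it can be treated as a perturbation. However, a tangential step of length $h$ leaves the manifold by only $O(h^2)$. We show that the size and direction of this second-order displacement decide how large $\kappa$ can be.

**Our contributions** are the following. We write $h=(1+\kappa)\eta\rho^2$.

- For standard SAM, we prove a threshold at $h=\sqrt{\eta\rho/\chi}$, with the exact constant, wherever $\chi>0$ (Theorem 3.5). The guaranteed acceleration grows from $\rho^{-1}$ to $\eta^{-1/2}\rho^{-3/2}$. For a single sample, exceeding the threshold by any fixed factor gains less than a further factor $\sqrt2$ in speed (Theorem 3.6).
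- For average SAM, we extend the admissible range from $h=O(\eta\rho)$ to $h=o(\sqrt{\eta\rho})$. The distance to the manifold acquires a term $h^2/\eta$, which we show is attained (Theorem 3.4).
- For both algorithms, whole trajectories follow the sharpness gradient flow on bounded time intervals whenever $h=o(\sqrt{\eta\rho}+\rho)$. Where the manifold is strictly curved, no schedule of $\kappa$ beats this order while staying within $O(\rho)$ of it (Theorems 3.7 and 3.8).

### 1.1 Related works

**Sharpness reduction by SAM.** Bartlett et al. (2023) described SAM's oscillation across a valley and its drift along it. Wen et al. (2023) proved that single-sample SAM stays within $\tilde O(\eta\rho)$ of the manifold and tracks the gradient flow of the Hessian trace. Ahn et al. (2024) bounded the cost of finding flat minima with related perturbed methods. Like Wen et al. and Wang et al., we use the limiting map of Li et al. (2022) and Arora et al. (2022), a third-order expansion of the perturbed gradient, and a drift argument for the distance to the manifold.

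**Amplifying flat directions.** Wang et al. (2024) is the closest work, and we know of no later enlargement of its range of $\kappa$. Zakarin and Singh (2025) study training along sharp and flat subspaces. Zhu et al. (2026) amplify flat directions in preconditioned momentum methods and give a continuous-time analysis. Lu et al. (2026) bound the learning rates that momentum tolerates in slowly turning valleys. Chen et al. (2026) report failures of Hessian-projected updates at large learning rates.

**Tangential steps and restoring forces.** Landing methods (Ablin and Peyré, 2022) also combine a tangential step with a normal correction. Our threshold is analogous to the condition for a sliding mode in control theory (Utkin, 1977), where a sign feedback must dominate a disturbance.

### 1.2 Notations

The loss is $\mathcal L:\mathbb R^p\to\mathbb R$. We write $H=\nabla^2\mathcal L$ and call $R=\operatorname{Tr}(H)/2$ the sharpness. For a submanifold $\mathcal M$, $\nabla_{\mathcal M}$ is the Riemannian gradient and $\mathrm{II}$ is the second fundamental form. Thus $\mathrm{II}_z(w,w)$ is the normal part of the acceleration of any curve in $\mathcal M$ that passes through $z$ with velocity $w$. Norms are Euclidean or operator norms, $a\wedge b=\min\{a,b\}$, and $\mathbb E_t$ is expectation given the history up to step $t$.

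## 2 An Illustrative Example Motivating the Threshold

The calculation in this section is informal and is not used in the proofs.

Take $\mathcal L(a,b)=(ab-1)^2/2$. On the hyperbola $ab=1$, the nonzero Hessian eigenvalue is $\lambda=a^2+b^2$, and
$$\nabla_{\mathcal M}R=\frac{a^2-b^2}{\lambda}(a,-b).$$
Very near the hyperbola, two effects change the residual $ab-1$.

- **SAM pulls the iterate back.** Its normal step changes the residual by about $\eta\rho\lambda^{3/2}$ in the direction of zero. This amount does not shrink with the residual, because the perturbation is normalized.
- **The flat step pushes it away.** The step $-h\nabla_{\mathcal M}R$ has no first-order effect. Its second-order effect is $-h^2(\lambda^2-4)/\lambda^2$.

The pull wins when
$$h^2\chi<\eta\rho,\qquad \chi=\frac{\lambda^2-4}{\lambda^{7/2}}.$$
With $n$ samples there are $n$ such pulls, one along each feature. The push must be expanded in these directions, and each coefficient compared with its own pull.

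## 3 Sharp Guarantees for IRE on SAMs

### 3.1 Theoretical setups

We keep the hypotheses of Wang et al. (2024, Assumption 5.1 and Setting E.1).

**Assumption 3.1 (Manifold of minimizers).** The loss is $\mathcal C^4$. The set $\mathcal M=\arg\min\mathcal L$ is a $\mathcal C^2$ submanifold of dimension $p-m$, on which $H$ has rank $m$.

**Setting 3.2 (Interpolation; needed only for standard SAM).** We have $\mathcal L=\frac1n\sum_i\mathcal L_i$ with $\mathcal L_i=\ell(f_i(\cdot),y_i)$, where $f_i,\ell\in\mathcal C^4$ and $\partial_1^2\ell(y_i,y_i)>0$. The set of minimizers is $\mathcal M=\{\theta:f_i(\theta)=y_i\ \forall i\}$, and $\nabla f_1,\dots,\nabla f_n$ are linearly independent on it.

In Setting 3.2, independence and $\nabla\mathcal L=0$ give $\partial_1\ell(y_i,y_i)=0$. Hence, on $\mathcal M$,
$$\nabla^2\mathcal L_i=\lambda_ie_ie_i^\top,\qquad e_i=\frac{\nabla f_i}{\|\nabla f_i\|},\qquad\lambda_i=\partial_1^2\ell(y_i,y_i)\|\nabla f_i\|^2.$$
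The $e_i$ form a basis of the normal space, and Assumption 3.1 holds with $m=n$.

Let $\Phi(\theta)$ be the limit of gradient flow started at $\theta$. Let $P(\theta)$ be the orthogonal projection onto the eigenvectors of $H(\theta)$ with the $p-m$ smallest eigenvalues. We use the following known facts (Arora et al., 2022, Appendix B; see also Wang et al., 2024, Section 5.1 and Lemma D.2). Under Assumption 3.1, the set of points attracted to $\mathcal M$ is open, and $\Phi$ is $\mathcal C^2$ on it. For $z\in\mathcal M$, we have $\partial\Phi(z)=P(z)$, the projection onto the tangent space.

**The algorithms.** SAM-IRE is the iteration
$$\theta_{t+1}=\theta_t-\eta\big(g_t+\kappa P(\theta_t)g_t\big),\qquad\kappa\ge0,\tag{1}$$
with one of two choices of $g_t$.

- *Average SAM:* $g_t=\nabla\mathcal L(\theta_t+\rho v_t)$, with $v_t$ uniform on the unit sphere.
- *Standard SAM:* $g_t=\nabla\mathcal L_{i_t}(\theta_t+\rho v_t)$, with $i_t$ uniform on $[n]$ and $v_t=\nabla\mathcal L_{i_t}(\theta_t)/\|\nabla\mathcal L_{i_t}(\theta_t)\|$. If this gradient vanishes, we take $v_t=e_{i_t}(\theta_t)$.

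As in Wang et al., a first phase of gradient flow brings the iterate as close to $\mathcal M$ as required. We start the clock after it. Put
$$z_t=\Phi(\theta_t),\qquad x_t=\theta_t-z_t,\qquad d_t=\|x_t\|,\qquad h=(1+\kappa)\eta\rho^2,\qquad q=\frac{h^2}{\eta\rho}.$$
For $r>0$ and a compact set $K\subset\mathcal M$ containing $z_0$, define
$$\sigma_r=\inf\{t:d_t>r\},\qquad\tau_K=\inf\{t:z_t\notin K\}.$$

**Definition 3.3 (Curvature push).** For $z\in\mathcal M$, define the random tangent vector
$$U(z)=\begin{cases}\frac12P(z)\nabla^3\mathcal L(z)[v,v],\quad v\text{ uniform on the sphere}&\text{(average SAM)},\\[2pt]\frac12\nabla_{\mathcal M}\lambda_i(z),\quad i\text{ uniform on }[n]&\text{(standard SAM)}.\end{cases}$$
The curvature push is $B(z)=\frac12\mathbb E\,\mathrm{II}_z(U,U)$. For standard SAM, define $\beta_i(z)$ and $\chi(z)$ by
$$B=\frac1n\sum_{i=1}^n\beta_i\lambda_ie_i,\qquad\chi=\max_i|\beta_i|.$$

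The mean $\bar U=\mathbb EU$ equals $\nabla_{\mathcal M}R/p$ for average SAM and $\nabla_{\mathcal M}R$ for standard SAM. Differentiating $f_j=y_j$ twice along $\mathcal M$ gives $\langle\nabla f_j,\mathrm{II}(w,w)\rangle=-\nabla^2f_j[w,w]$. So $\beta$ solves the linear system
$$\sum_i\beta_i\lambda_i\langle\nabla f_j,e_i\rangle=-\frac18\sum_i\nabla^2f_j[\nabla_{\mathcal M}\lambda_i,\nabla_{\mathcal M}\lambda_i],\qquad j\in[n].\tag{2}$$

**Constants.** Each theorem asserts the existence of a small $c>0$ and a large $C$. These and the constants in $O(\cdot)$ may depend on the loss and on the quantities declared fixed. They do not otherwise depend on $\eta,\rho,\kappa,r$ or the number of steps.

### 3.2 Theoretical results

**Summary of the results.** The effective learning rate (LR) is the coefficient of $-\nabla_{\mathcal M}R$ in $\mathbb E_t[z_{t+1}-z_t]$. Table 1 compares the guarantees at given $\eta$ and $\rho$.

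*Table 1: Admissible effective LRs.*

| Base algorithm | Without IRE | IRE, Wang et al. (2024) | IRE, this paper |
|---|---|---|---|
| average SAM | $\eta\rho^2/p$ | $\eta\rho/p$ | $o(\sqrt{\eta\rho})/p$ |
| average SAM, $\rho=\sqrt\eta$ | $\eta^2/p$ | $\eta^{3/2}/p$ | $o(\eta^{3/4})/p$ |
| standard SAM | $\eta\rho^2$ | $\eta\rho$ | $(1-\varepsilon)\sqrt{\eta\rho/\chi}$ |

#### 3.2.1 IRE on average SAM: The scale $\sqrt{\eta\rho}$

**Theorem 3.4 (IRE on average SAM).** Let Assumption 3.1 hold, and let $\eta,\rho,h\le c$.

(i) Fix $K$. Suppose that
$$q\le c,\qquad\rho h\le c\eta,\qquad C\rho(\sqrt\eta+\rho+q)\le r\le\rho,\qquad d_0\le cr.$$
Then, for every $T$,
$$\mathbb P(\sigma_r\le T\wedge\tau_K)\le(T+1)\exp\Big(-\frac{c\,p\,r^2}{\eta\rho^2}\Big).$$
For $t<\sigma_r\wedge\tau_K$,
$$\mathbb E_t[z_{t+1}]=z_t-\frac hp\nabla_{\mathcal M}R(z_t)+O\big(h(r^2/\rho^2+\rho)\big).$$

(ii) Fix $z_0$ with $B(z_0)\ne0$. If $q\ge C\rho$ and $r\le c\min\{\rho,h,q\rho\}$, then for every integer $1\le N\le c/h$,
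$$\mathbb P(\sigma_r>N)\le\frac CN\Big(1+\frac{r+\eta\rho}{h^2}\Big).$$

The constants in (i) have no explicit dependence on $p$. Since $\rho h/\eta=\sqrt{q\rho^3/\eta}$, the second hypothesis of (i) is automatic in the regime $\rho=O(\sqrt\eta)$ of Wang et al. In that regime, their distance bound $O(\sqrt\eta\rho)$ persists up to $h=\eta^{3/4}\rho^{1/2}$, and the remainder can be made $o(h)$ whenever $q\to0$.

Part (ii) shows that the term $q\rho=h^2/\eta$ is attained. If $\sqrt\eta+\rho\ll q\le1$ and $h\ll\eta$, the distance reaches $cq\rho$ in $O(1/\eta)$ steps, in probability. In particular, for $\rho\ll\eta$, every fixed $q>0$ drives the iterate to a distance of order $\rho$.

In the range of Wang et al., our remainder is $O((1+\kappa)\eta^{3/2}\rho^2)$. Their Theorem 5.5 prints it without the factor $1+\kappa$. We do not claim that form, because by Lemma A.1(iv) the mean step contains a term of order $\kappa\eta d_t^2$.

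#### 3.2.2 IRE on standard SAM: The exact threshold

**Theorem 3.5 (IRE on standard SAM).** Under Setting 3.2, fix $\varepsilon\in(0,1)$, and let $\eta,\rho,h\le c$.

(i) *Below the threshold.* Fix $K$ and $\bar q<\infty$. Suppose that
$$q\le\bar q,\qquad q\max_K\chi\le1-\varepsilon,\qquad C\eta\rho\le r\le c\rho\min\{1,\eta/h\},\qquad d_0\le r/2.$$
Then, for every $T$,
$$\mathbb P(\sigma_r\le T\wedge\tau_K)\le(T+1)\exp\Big(-\frac{cr}{\eta\rho}\Big).$$
For $t<\sigma_r\wedge\tau_K$,
$$\mathbb E_t[z_{t+1}]=z_t-(1+\kappa)\eta\rho^2\,\nabla_{\mathcal M}R(z_t)+O\big(h(r/\rho+\rho)\big).$$

(ii) *Above the threshold.* Fix $z_0$. If $q\chi(z_0)\ge1+\varepsilon$ and $r\le c\min\{\rho,h\}$, then for every integer $1\le N\le c/h$,
$$\mathbb P(\sigma_r>N)\le\frac CN\Big(1+\frac r{h^2}\Big).$$

If $\kappa\le1/\rho$, then $q\le4\eta\rho$. Taking $r$ of order $\eta^{1-\alpha}\rho$ in (i), with $\alpha\in[0,1)$, then recovers Theorem 5.6 of Wang et al. Part (i) allows $q$ of order one, which means $\kappa$ of order $\eta^{-1/2}\rho^{-3/2}$.

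To compare the two parts, fix $q$, let $K$ be a small neighborhood of $z_0$, and take $\eta\rho\ll r\ll\min\{\rho,\sqrt{\eta\rho}\}$.

- If $q\chi(z_0)<1$, reaching distance $r$ while in $K$ takes time exponential in $r/(\eta\rho)$.
- If $q\chi(z_0)>1$, it takes time $O(r/(\eta\rho))$.

Both statements hold in probability. The critical strength is therefore
$$\boxed{\,1+\kappa_{\rm c}=(\chi\,\eta\,\rho^3)^{-1/2}.\,}$$

For a single sample, we can also identify the dynamics above the threshold. The function $\varphi(\omega)=(1-\omega)^2(1+\omega)$ decreases strictly from $1$ to $0$ on $[0,1]$. Set $\omega_*(z)=0$ if $q\chi(z)\le1$, and $\omega_*(z)=\varphi^{-1}(1/(q\chi(z)))$ otherwise.

**Theorem 3.6 (Saturation).** Under Setting 3.2 with $n=1$, fix $q>0$, $K$ and $\varepsilon>0$. If $\eta\le c$, $\rho\le c\eta$ and $d_0\le\eta\rho$, then for all $C/\eta\le t<\tau_K$,
$$\Big|\frac{d_t}\rho-\omega_*(z_t)\Big|\le\varepsilon,\qquad\big\|z_{t+1}-z_t+h\big(1-\omega_*(z_t)^2\big)\nabla_{\mathcal M}R(z_t)\big\|\le\varepsilon h.$$

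Above the threshold, the effective LR is thus
$$h(1-\omega_*^2)=\sqrt{(1+\omega_*)\eta\rho/\chi}<\sqrt{2\eta\rho/\chi}.$$
So the acceleration factor $1+\kappa$ itself ceases to be correct exactly at $\kappa_{\rm c}$.

#### 3.2.3 Whole trajectories: Tracking and a speed limit

Over a bounded interval of the flow, the curvature pushes add up to $O(h)$. If $h\ll\rho$, they are harmless even without a restoring force. This explains the additional term $\rho$ below, which matters only when $\eta\ll\rho$.

**Theorem 3.7 (Tracking).** Consider average SAM under Assumption 3.1 or standard SAM under Setting 3.2. Fix a solution $Z:[0,S]\to\mathcal M$ of $\dot Z=-\bar U(Z)$ with $Z(0)=z_0$. Let $\eta,\rho\to0$ with $\eta\log(1/\rho)\to0$ and $d_0\le\eta\rho$. Suppose that either

(a) $h=o(\sqrt{\eta\rho}+\rho)$, or

(b) the algorithm is standard SAM, and $q$ is fixed with $q\max_s\chi(Z(s))<1$.

Then, in probability,
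$$\max_{t\le S/h}\|z_t-Z(ht)\|\to0,\qquad\max_{t\le S/h}d_t/\rho\to0.$$

**Theorem 3.8 (Speed limit).** Consider either algorithm under the same assumptions on the loss. Fix $A>0$ and $z_*\in\mathcal M$. Suppose that $\langle\nu,\mathrm{II}_{z_*}(\cdot,\cdot)\rangle$ is positive definite for some unit vector $\nu$. Then there is a ball $\mathcal B$ around $z_*$ with the following property. Run (1) with $\eta,\rho\le c$ and arbitrary, possibly adaptive, strengths $\kappa_t$. If $\theta_t\in\mathcal B$ and $d_t\le A\rho$ for all $t\le N$, then
$$N\ge\frac{c\,\|\theta_N-\theta_0\|^2}{\sqrt{\eta\rho}+\rho}.$$

The curvature hypothesis holds at every minimizer of the example in Section 2. Hence the order in Theorem 3.7(a) cannot be improved in general.

## 4 Conclusion

The strength of IRE on SAM is limited by the curvature of the manifold of minimizers. The effective LR can reach the order $\sqrt{\eta\rho}$, the square root of the earlier guarantee. For standard SAM, the critical constant comes from the linear system (2).

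Like the theorems they improve, our results use the exact Hessian projection and small $\eta$ and $\rho$. We have not determined the threshold where $\chi$ vanishes, or the limiting dynamics above the threshold for $n>1$. The diagonal projection used in practice also remains to be analyzed.

---

# Appendix

## A Preliminary Lemmas

**Additional notations.** When considering one step, we drop the index $t$ and mark time $t+1$ by a prime. We write $\Delta=\theta'-\theta$ and $G=\nabla\mathcal L(\theta)$. The symbols $H$ and $P$ without an argument are evaluated at $\theta$.

All estimates are made in a fixed compact neighborhood of $K$. We choose it so that $\Phi$ is $\mathcal C^2$ on it and the top $m$ eigenvalues of $H$ are uniformly separated from the rest. Then $P$ is $\mathcal C^2$ there. Unless stated otherwise, $o(\cdot)$ is uniform as $\eta,\rho,h\to0$.

**Lemma A.1 (Geometry).** Let $z=\Phi(\theta)$ lie in or sufficiently near $K$, and let $x=\theta-z$ and $d=\|x\|\le c$. Then:

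(i) $P-P(z)$, $\partial\Phi(\theta)-P$ and $PH$ are $O(d)$.

(ii) $P(z)x$ and $Px$ are $O(d^2)$.

(iii) $c_0d\le\|G\|\le C_0d$ and $\langle G,HG\rangle\ge c_0d^2$, for constants $c_0,C_0>0$.

(iv) $PG=-\frac12P(z)\nabla^3\mathcal L(z)[x,x]+O(d^3)$.

(v) $\partial^2\Phi(z)[w,w]=\mathrm{II}_z(w,w)$ for every tangent vector $w$.

*Proof.* Part (i) follows from Lipschitz continuity, $\partial\Phi(z)=P(z)$ and $P(z)H(z)=0$.

For (ii), expand $z=\Phi(z+x)=z+P(z)x+O(d^2)$ and use (i).

For (iii), we have $G=H(z)x+O(d^2)$ and $\langle G,HG\rangle=\langle x,H(z)^3x\rangle+O(d^3)$. The matrix $H(z)$ is uniformly positive definite on the normal space, and $x$ is normal up to $O(d^2)$.

For (iv), expand at $\theta$:
$$0=\nabla\mathcal L(z)=G-Hx+\tfrac12\nabla^3\mathcal L(z)[x,x]+O(d^3).$$
Apply $P$. Since $P$ commutes with $H$, we have $PHx=(PH)(Px)=O(d^3)$.

For (v), take a curve $\gamma$ in $\mathcal M$ with $\gamma(0)=z$ and $\dot\gamma(0)=w$. Differentiating $\Phi\circ\gamma=\gamma$ twice gives $\partial^2\Phi(z)[w,w]=(I-P(z))\ddot\gamma(0)$. ∎

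We treat the two algorithms together by writing $g=\nabla\tilde{\mathcal L}(\theta+\rho v)$ and $\tilde H=\nabla^2\tilde{\mathcal L}(z)$.

- For average SAM, $\tilde{\mathcal L}=\mathcal L$, and we set $\bar v=v$.
- For standard SAM, $\tilde{\mathcal L}=\mathcal L_i$ and $v=s_ie_i(\theta)$. Here $s_i$ is the sign of $f_i(\theta)-y_i$, with $s_i=1$ at zero. We set $\bar v=s_ie_i(z)$.

In both cases,
$$\nabla\tilde{\mathcal L}(z)=0,\qquad P(z)\tilde H=0,\qquad v=\bar v+O(d),\qquad U=\tfrac12P(z)\nabla^3\tilde{\mathcal L}(z)[\bar v,\bar v].$$
For standard SAM, the last identity is the derivative formula for the simple eigenvalue $\lambda_i$ of $\nabla^2\mathcal L_i$.

**Lemma A.2 (One step).** Let $z\in K$, $d\le\rho$ and $\eta,\rho,h\le c$. Put $u=Pg/\rho^2$. For every outcome of the sampling,
$$u=U+O(d/\rho+\rho),\qquad\|\Delta\|=O(\eta\rho+h),\tag{3}$$
$$z'-z=-hu+O(d\|\Delta\|+\|\Delta\|^2)=-hU+O\big(h(d/\rho+\rho+\eta+h)\big),\tag{4}$$
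$$x'-x=-\eta\tilde H(x+\rho\bar v)-\frac{h^2}2\partial^2\Phi(z)[u,u]+O(dh+\eta\rho^2)+o(h^2).\tag{5}$$
Consequently,
$$\mathbb E_t[x'-x]=-\eta\rho\,\mathbb E_t[\tilde H\bar v]-h^2B(z)+O\Big(\eta d+dh+\frac{h^2d}\rho+\eta\rho^2\Big)+o(h^2).\tag{6}$$

*Proof.* Put $a=x+\rho v=\rho\bar v+O(d)$. Expanding at $z$ gives
$$g=\tilde Ha+\tfrac12\nabla^3\tilde{\mathcal L}(z)[a,a]+O(\rho^3).$$
Thus $g=O(\rho)$, and
$$Pg=P(z)g+O(d\rho)=\rho^2U+O(d\rho+\rho^3).$$
The update is $\Delta=-\eta(I-P)g-hu$, so (3) follows. We also obtain
$$\Delta+hu=-\eta\tilde H(x+\rho\bar v)+O(\eta\rho^2).\tag{7}$$

Next, $P\Delta=-hu$. By Lemma A.1(i) and uniform continuity of $\partial^2\Phi$,
$$z'-z=-hu+\tfrac12\partial^2\Phi(z)[\Delta,\Delta]+O(d\|\Delta\|)+o(\|\Delta\|^2).\tag{8}$$
Since $h\ge\eta\rho^2$, we have $d\|\Delta\|=O(hd/\rho)$ and $\|\Delta\|^2=O(h(\eta+h))$. This proves (4).

For (5), use $x'-x=\Delta-(z'-z)$ with (7), (8) and
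$$\partial^2\Phi(z)[\Delta,\Delta]=h^2\partial^2\Phi(z)[u,u]+O(\eta\rho h+\eta^2\rho^2).$$
The errors have the stated form because $\eta\rho h\le\eta\rho^2+\eta h^2$ and $d\eta\rho\le\eta\rho^2$. Finally, (6) follows from (3), (5) and Lemma A.1(v). ∎

**Lemma A.3 (Escape).** Fix a compact neighborhood $K$ of $z_0$ in $\mathcal M$, a vector $w$ and $b>0$. Let $\eta,\rho,h\le c$ and $r\le\min\{\rho,h\}$. Suppose that
$$\mathbb E_t\langle w,x_{t+1}-x_t\rangle\ge bh^2\qquad\text{whenever }z_t\in K\text{ and }d_t\le r.$$
Then, for every integer $1\le N\le c/h$,
$$\mathbb P(\sigma_r>N)\le\frac{C(r+\eta\rho+h^2)}{h^2N}.$$

*Proof.* We may assume $d_0\le r$. Let $\sigma=\sigma_r\wedge N$. By (4), each step before $\sigma$ moves $z_t$ by $O(h)$, so $z_t\in K$ for all $t\le\sigma$ if $c$ is small. By (5), $d_\sigma\le r+C(\eta\rho+h^2)$. Summing the drift inequality up to $\sigma$ gives
$$bh^2N\,\mathbb P(\sigma_r>N)\le bh^2\,\mathbb E\sigma\le\mathbb E\langle w,x_\sigma-x_0\rangle\le C(r+\eta\rho+h^2).\qquad∎$$

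## B Proofs in Section 3.2.1

### B.1 Theorem 3.4(i): Staying near the minimizers

When $h\gg\eta$, the error $O(dh)$ in (5) exceeds the contraction $\eta d$. We therefore track $X=\|G\|$, on which the first-order effect of a flat step is only $O(d^2h)$.

Let $\sigma=\sigma_r\wedge\tau_K$ and $b=c_0r/2$, with $c_0$ from Lemma A.1(iii). Then $X_0\le b$ if $c$ is small, and $X_\sigma\ge2b$ on the event $\sigma=\sigma_r<\infty$. Consider a step $t<\sigma$.

**Step I. The change of the gradient.** We have $g=G+\rho Hv+O(\rho^2)$ and $G'=G+H\Delta+O(\|\Delta\|^2)$. Hence
$$G'-G=-\eta HG-\eta\rho H^2v-\eta\kappa HPg+O(\eta\rho^2+h^2).$$
The vector $\eta\kappa HPg=(PH)(\eta\kappa Pg)$ is $O(dh)$ and lies in the range of $P$. By Lemma A.1(iv), its inner product with $G$ is $O(d^3h)$.

Since $h^2\le\eta\rho$, we also get $\|G'-G\|=O(\eta\rho+dh)$, which is at most $b/2$. So $X\le b$ implies $X'\le3b/2$.

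**Step II. Negative drift.** Suppose $X>b$, so that $d\ge c_0r/(2C_0)$. By Step I, Lemma A.1(iii) and Lemma E.2,
$$X'-X\le-\eta\rho\Big\langle\frac{H^2G}X,v\Big\rangle-\frac{c_0}{C_0}\eta d+O\Big(d^2h+\eta\rho^2+h^2+\frac{\eta^2\rho^2}d+dh^2\Big).$$
After division by $\eta d$, the five error terms are at most
$$\frac{\rho h}\eta,\qquad\frac{\rho^2}d,\qquad\frac{q\rho}d,\qquad\frac{\eta\rho^2}{d^2},\qquad q\rho.$$
The hypotheses make each of them as small as we wish. Hence there are constants $c_1,C_1>0$ such that
$$X'-X\le-c_1\eta r+\eta\rho\langle a,v\rangle,$$
where $a$ is known at time $t$ and $\|a\|\le C_1$. Lemma E.3 gives
$$\mathbb E_te^{\mu(X'-X)}\le\exp\Big(-\mu c_1\eta r+\frac{\mu^2C_1^2\eta^2\rho^2}{2p}\Big)=1\qquad\text{for }\mu=\frac{2c_1pr}{C_1^2\eta\rho^2}.$$
Lemma E.1 now gives the probability bound. ∎

### B.2 Theorem 3.4(i): The effective dynamics

Since $\mathbb Ev=0$ and $d\le\rho$,
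$$\mathbb E_tg=G+\frac{\rho^2}2\mathbb E\nabla^3\mathcal L(z)[v,v]+O(\rho^3).$$
So $\mathbb E_tg=O(d+\rho^2)$. By Lemma A.1(iv), $\mathbb E_tu=\bar U(z)+O(d^2/\rho^2+\rho)$. Moreover,
$$\mathbb E_t[z'-z]=-\eta\,\partial\Phi(\theta)(I-P)\mathbb E_tg-h\,\partial\Phi(\theta)\mathbb E_tu+O(\eta^2\rho^2+h^2).$$
By Lemma A.1(i), the first term is $O(\eta d(d+\rho^2))=O(h(d^2/\rho^2+\rho))$. The second is $-h\mathbb E_tu+O(hd)$. The third is $O(h(\eta+\rho))$, because $h\le\sqrt{\eta\rho}$. The claim follows from $d\le r$ and $\eta\le r^2/\rho^2$. ∎

### B.3 Theorem 3.4(ii): Leaving the minimizers

Take $w=-B(z_0)$. Choose a compact neighborhood $K$ of $z_0$ on which $-\langle w,B(z)\rangle\ge\|w\|^2/2$.

For average SAM, $\mathbb E_t[\tilde H\bar v]=0$. If $d\le r$, each of $\eta d$, $dh$ and $h^2d/\rho$ is at most $ch^2$. Also $\eta\rho^2=h^2\rho/q\le h^2/C$. For small $c$ and large $C$, (6) therefore gives
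$$\mathbb E_t\langle w,x'-x\rangle\ge\|w\|^2h^2/4.$$
Apply Lemma A.3. ∎

## C Proofs in Section 3.2.2

In this section $\lambda_i$, $e_i$ and $\beta_i$ are evaluated at $z$ unless an argument is shown. For standard SAM, the leading part of (6) is
$$-\eta\rho\,\mathbb E_t[\tilde H\bar v]-h^2B(z)=-\frac{\eta\rho}n\sum_i(s_i+q\beta_i)\lambda_ie_i.\tag{9}$$
Also, $f_i(\theta)-y_i=\|\nabla f_i(z)\|\langle e_i,x\rangle+O(d^2)$, so
$$s_i\langle e_i,x\rangle=|\langle e_i,x\rangle|+O(d^2).\tag{10}$$

### C.1 Proof of Theorem 3.5(i)

Consider a step $t<\sigma_r\wedge\tau_K$.

**Step I. The restoring force.** The hypotheses give
$$\eta d\le c\eta\rho,\qquad dh\le c\eta\rho,\qquad d/\rho\le c,\qquad h^2\le\bar q\eta\rho.$$
By (5), $\|x'-x\|\le C_1\eta\rho$ for a constant $C_1$. By decreasing $c$, we can make the error in (6) an arbitrarily small multiple of $\eta\rho$.

The $e_i$ form a basis of the normal space. By compactness and Lemma A.1(ii), there is $c_2>0$ with
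$$\frac1n\sum_i\lambda_i|\langle e_i,x\rangle|\ge c_2d.$$
Combining (6), (9) and (10), for small $c$ we get
$$\mathbb E_t\langle x,x'-x\rangle\le-\frac{\eta\rho}n\sum_i(1-q|\beta_i|)\lambda_i|\langle e_i,x\rangle|+\frac{\varepsilon c_2}2\eta\rho d\le-\frac{\varepsilon c_2}2\eta\rho d.$$

**Step II. Staying near the minimizers.** Choose $C$ large. If $d\le r/2$, then $d'\le r/2+C_1\eta\rho\le3r/4$. If $d>r/2$, Lemma E.2 gives
$$\mathbb E_t[d'-d]\le-\frac{\varepsilon c_2}2\eta\rho+\frac{C_1^2\eta^2\rho^2}r\le-c_1\eta\rho,\qquad c_1=\frac{\varepsilon c_2}4.$$
We may assume $C_1\ge c_1$. Put $\mu=c_1/(C_1^2\eta\rho)$, so that $\mu|d'-d|\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$\mathbb E_te^{\mu(d'-d)}\le1-\mu c_1\eta\rho+\mu^2C_1^2\eta^2\rho^2=1.$$
Lemma E.1, with $X_t=d_t$, $b=r/2$ and $\sigma=\sigma_r\wedge\tau_K$, gives the probability bound.

**Step III. The effective dynamics.** Take expectations in (4). The stated remainder follows from $d\le r$, $\eta\le r/\rho$ and $h\le\sqrt{\bar q}\,(\eta+\rho)$. ∎

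### C.2 Proof of Theorem 3.5(ii)

Let $\chi_0=\chi(z_0)$, and choose $j$ with $|\beta_j(z_0)|=\chi_0$. By linear independence, there is a vector $w$ such that
$$\langle w,\lambda_i(z_0)e_i(z_0)\rangle=-n\operatorname{sign}(\beta_j(z_0))\,\mathbf 1_{\{i=j\}}.$$
Given $\delta>0$, continuity provides a compact neighborhood $K$ of $z_0$ on which, for every choice of signs $s_i$,
$$-\langle w,B(z)\rangle\ge\chi_0-\delta,\qquad\Big|\Big\langle w,\frac1n\sum_is_i\lambda_ie_i\Big\rangle\Big|\le1+\delta.$$

The hypothesis on $q$ says that $\eta\rho\le h^2\chi_0/(1+\varepsilon)$. For $d\le c\min\{\rho,h\}$, the error in (6) is therefore $(O(c)+o(1))h^2$. Thus
$$\mathbb E_t\langle w,x'-x\rangle\ge h^2\Big(\chi_0-\delta-\frac{(1+\delta)\chi_0}{1+\varepsilon}-O(c)-o(1)\Big).$$
Choose first $\delta$ and then $c$ so small that the bracket is at least $\varepsilon\chi_0/4$. Apply Lemma A.3, using $\eta\rho=O(h^2)$. ∎

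### C.3 Proof of Theorem 3.6

We drop the sample index. Here $o(\cdot)$ refers to $\eta\to0$ and $\rho/\eta\to0$ with $q$ fixed. In this limit, $h=o(\eta)$ and $\eta\rho=o(h)$.

**Step I. A scalar recursion.** Suppose $z\in K$ and $d\le\rho$, and put $\omega=\langle e,x\rangle/\rho$. By Lemma A.1(ii), $x=\rho\omega e+O(d^2)$. In particular $\rho|\omega|\ge d/2$, so (10) gives $s\omega\ge0$.

Expanding at $\theta$,
$$Pg=PG+\rho(PH)(Pv)+\frac{\rho^2}2P(z)\nabla^3\mathcal L(z)[e,e]+O(\rho^3).$$
Both $PH$ and $Pv$ are $O(d)$, and $\frac12P(z)\nabla^3\mathcal L(z)[e,e]=\nabla_{\mathcal M}R(z)$. Lemma A.1(iv) therefore gives
$$u=(1-\omega^2)\nabla_{\mathcal M}R(z)+O(\rho).\tag{11}$$
It follows that $\frac12\partial^2\Phi(z)[u,u]=(1-\omega^2)^2\beta\lambda e+O(\rho)$.

By (4) and (5), $z'-z=O(h)$ and $x'=O(\rho)$. Replacing $e(z')$ by $e(z)$ in the definition of $\omega'$ thus costs $O(h)=o(\eta)$. So (5) becomes
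$$\omega'-\omega=-\eta\lambda\Psi+o(\eta),\qquad\Psi=\omega+s+q\beta(1-\omega^2)^2.\tag{12}$$

**Step II. Its attracting point.** Set $\bar\omega(z)=-\operatorname{sign}(\beta(z))\,\omega_*(z)$. By (2), $\beta$ is locally Lipschitz. The derivative $\varphi'(\omega)=-(1-\omega)(1+3\omega)$ is bounded away from zero on compact subsets of $[0,1)$, and $\bar\omega=0$ when $q|\beta|\le1$. So $\bar\omega$ is Lipschitz near $K$.

We claim that $\Psi$ has the sign of $\omega-\bar\omega$ whenever $|\omega|\le1$, $s\omega\ge0$ and $\omega\ne\bar\omega$. By the symmetry $(\omega,s,\beta)\mapsto-(\omega,s,\beta)$, we may assume $\beta\le0$.

- If $s=-1$, then $\omega\le0\le\bar\omega$ and $\Psi\le-1$.
- If $s=1$, then $\Psi=(1+\omega)(1-q\chi\varphi(\omega))$, which has the sign of $\omega-\omega_*$.

This proves the claim.

Let $\omega_{\max}=\max_K\omega_*<1$, and fix $0<\delta<(1-\omega_{\max})/3$. By compactness, $\lambda|\Psi|$ is bounded away from zero where $|\omega-\bar\omega|\ge\delta$. By (12), every step changes $\omega$ by $O(\eta)$. When $|\omega-\bar\omega|\ge\delta$, the step moves $\omega$ towards $\bar\omega$ by at least $c_\delta\eta$, for some $c_\delta>0$.

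**Step III. Convergence.** Take $\eta$ so small that each step changes $\omega$ by less than $\delta$. Then $|\omega_t|$ decreases whenever it exceeds $\omega_{\max}+\delta$. By induction, for $t\le\tau_K$,
$$|\omega_t|\le\omega_{\max}+2\delta,\qquad d_t=\rho|\omega_t|+O(\rho^2)\le\rho.$$
So Step I applies throughout.

In one step, $\bar\omega(z_t)$ changes by $O(h)=o(\eta)$. Hence $|\omega_t-\bar\omega(z_t)|$ decreases by at least $c_\delta\eta/2$ whenever it is at least $\delta$, and otherwise grows by at most $O(\eta)$. It is therefore at most $2\delta$ for $C/\eta\le t<\tau_K$.

Finally, the first form of (4) gives $z'-z=-hu+o(h)$. Combine this with (11), and take $\delta$ to be a sufficiently small multiple of $\varepsilon$. ∎

## D Proofs in Section 3.2.3

### D.1 Proof of Theorem 3.7

Let $T=\lfloor S/h\rfloor$, and let $K$ be a compact neighborhood of $Z([0,S])$ in $\mathcal M$. In case (b), choose it so that $q\max_K\chi<1$.

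**Step I. There is $r=o(\rho)$ with $\mathbb P(\sigma_r\le T\wedge\tau_K)\to0$.** We have $h\log(1/h)\to0$. Since $h\ge\eta\rho^2$, also $\eta\log(1/h)\to0$.

In case (b), apply Theorem 3.5(i) with $r=C'\eta\rho\log(1/h)$. For large $C'$, the probability is at most $(T+1)h^2\to0$.

In case (a), put $\delta=\max\{\rho,\,h/(\sqrt{\eta\rho}+\rho)\}$, which tends to zero. We split the parameters into two ranges.

- Suppose $h\le\eta/\sqrt\delta$. Then $\rho h/\eta\le\sqrt\delta$, and
$$q\le\frac{\delta h(\sqrt{\eta\rho}+\rho)}{\eta\rho}\le\delta\sqrt q+\sqrt\delta.$$
So $q\to0$. For standard SAM, argue as in case (b). For average SAM, apply Theorem 3.4(i) with $r=C'\rho(\sqrt{\eta\log(1/h)}+\rho+q)$.

- Suppose $h>\eta/\sqrt\delta$. Then $\eta/h\to0$. Also $h\le\delta(\sqrt{h\rho}+\rho)$, so $h/\rho\to0$. While $d_t\le\rho$ and $z_t\in K$, (5) gives
$$d_{t+1}\le(1+Ch)d_t+C(\eta\rho+h^2).$$
By induction, $d_t\le r:=C'(\eta\rho/h+h)=o(\rho)$ for all $t\le T\wedge\tau_K$.

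**Step II. Comparison with the flow.** Let $\sigma=\sigma_r\wedge\tau_K\wedge T$. By (4), uniformly for $t<\sigma$,
$$z_{t+1}=z_t-h\bar U(z_t)-h\zeta_t+o(h),$$
where the $\zeta_t=U_t-\bar U(z_t)$ are bounded martingale differences. By Doob's inequality,
$$W=\max_{t\le\sigma}\Big\|h\sum_{k<t}\zeta_k\Big\|\qquad\text{satisfies}\qquad\mathbb EW^2=O(h).$$
The field $\bar U$ is the restriction of a $\mathcal C^1$ field, so it is Lipschitz on $K$. Moreover, $Z(h(t+1))=Z(ht)-h\bar U(Z(ht))+O(h^2)$. The discrete Gronwall inequality gives
$$\max_{t\le\sigma}\|z_t-Z(ht)\|\le CW+o(1),$$
which tends to zero in probability.

With probability tending to one, this puts $z_\sigma$ in $K$, so $\sigma<\tau_K$. By Step I, also $\sigma<\sigma_r$ with probability tending to one. On both events $\sigma=T$, which proves the two claims. ∎

### D.2 Proof of Theorem 3.8

By Lemma A.1(v) and continuity, there are $k>0$ and a ball $\mathcal B$ around $z_*$, of diameter at most one, such that
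$$\langle\nu,\partial^2\Phi(\xi)[w,w]\rangle\ge2k\|w\|^2\qquad\text{for all }\xi,\theta\in\mathcal B\text{ and }w\in\operatorname{range}P(\theta).$$

Write $\Delta=-\eta g+w$ with $w=-\eta\kappa_tPg$. Since $d\le A\rho$, we have $g=O(\rho)$. Taylor's formula gives
$$x'-x=(I-\partial\Phi(\theta))\Delta-\int_0^1(1-s)\,\partial^2\Phi(\theta+s\Delta)[\Delta,\Delta]\,ds.$$
By Lemma A.1(i), $(I-\partial\Phi(\theta))w=O(\rho\|w\|)$. Hence
$$\langle\nu,x'-x\rangle\le C\eta\rho+C\rho\|w\|-k\|w\|^2\le C'(\eta\rho+\rho^2)-\frac k2\|w\|^2.$$
Sum over $t<N$, using $|\langle\nu,x_N-x_0\rangle|\le2A\rho$ and $\|\Delta\|^2\le2\|w\|^2+C\eta^2\rho^2$. This gives
$$\sum_{t<N}\|\Delta_t\|^2\le C\big(\rho+N(\eta\rho+\rho^2)\big).$$

Put $a=N(\sqrt{\eta\rho}+\rho)$. By Cauchy–Schwarz, $\|\theta_N-\theta_0\|^2\le C(a+a^2)$. If $a\le1$, this gives $a\ge\|\theta_N-\theta_0\|^2/(2C)$. If $a>1$, the claim follows from $\|\theta_N-\theta_0\|\le1$. ∎

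## E Useful Inequalities

The first lemma is a form of the drift bound of Hajek (1982).

**Lemma E.1.** Let $X_t$ be adapted, let $\sigma$ be a stopping time, and let $b,\mu>0$ with $X_0\le b$. Suppose that, on $\{t<\sigma\}$,

- $X_t\le b$ implies $X_{t+1}\le3b/2$, and
- $X_t>b$ implies $\mathbb E_te^{\mu(X_{t+1}-X_t)}\le1$.

Then $\mathbb P(\sigma\le T,\ X_\sigma\ge2b)\le(T+1)e^{-\mu b/2}$.

*Proof.* Let $V_t=e^{\mu X_{t\wedge\sigma}}$. In every case, $\mathbb E_tV_{t+1}\le V_t+e^{3\mu b/2}$. So $\mathbb EV_T\le(T+1)e^{3\mu b/2}$. On the stated event, $V_T\ge e^{2\mu b}$. Apply Markov's inequality. ∎

**Lemma E.2.** For vectors $a\ne0$ and $b$,
$$\|a+b\|\le\|a\|+\frac{\langle a,b\rangle}{\|a\|}+\frac{\|b\|^2}{2\|a\|}.$$

*Proof.* Expand the right side of $2\|a\|\|a+b\|\le\|a\|^2+\|a+b\|^2$. ∎

**Lemma E.3.** If $v$ is uniform on the unit sphere of $\mathbb R^p$, then $\mathbb Ee^{\langle a,v\rangle}\le e^{\|a\|^2/(2p)}$.

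*Proof.* The odd moments of the first coordinate $v_1$ vanish, and
$$\mathbb Ev_1^{2k}=\frac{(2k-1)!!}{p(p+2)\cdots(p+2k-2)}\le\frac{(2k-1)!!}{p^k}.$$
Use rotation invariance and sum the exponential series. ∎
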